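# Online Classifier Ensembles with Limited Memory: Exact Learning Curves for Dependent Classifiers and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples a one-pass learner with limited memory needs to learn the weights of a large classifier ensemble. Binary labels are drawn through a known link from a weighted vote of $m$ classifiers, and the number of examples is proportional to $m$. We assume neither independence nor Gaussianity. Instead, the whitened classifier outputs must satisfy concentration of measure in an effective dimension $D\gg\log m$, and the known prior on the weights must be bounded and self-averaging. We prove a sample complexity lower bound for every learner with $o(mD)$ bits of memory. The bound is a one-dimensional integral involving the error of denoising the weights in Gaussian noise. Under two nondegeneracy conditions at the start of learning, and with no limit on computation, a Bayesian recursion with $O(m\log m)$ bits attains it, including the constant. The results cover ensembles of perceptrons on a common input, and quadratic networks whose width is proportional to their input dimension.

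## 1. Introduction

A classifier ensemble predicts by a weighted vote of many weak classifiers. When examples arrive in a stream, the weights are usually fitted by stochastic gradient descent (SGD) or online boosting. Bai, Lam and Sclaroff (2015) proposed another route: choose a likelihood for convenience, update a conjugate posterior, and vote with its mean. For a fixed number $m$ of classifiers and $T\to\infty$ examples, they showed that this estimate has asymptotic variance no larger than that of SGD.

That comparison leaves the main question open. Averaged SGD has the same asymptotic variance, yet it did worse in their experiments, where $T/m$ lay between about 2 and 80. SGD is also only one competitor. One would like to know whether a Bayesian recursion is the best of *all* methods that do not store the data, when $T$ is comparable to $m$. An answer for ensembles must allow dependence, since the weak classifiers are nonlinear functions of one common input.

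In this work we answer the question for well-specified models, under concentration and self-averaging assumptions. Let $M(s)$ be the limiting Bayes error for recovering the weights from a Gaussian observation with signal-to-noise ratio $s$. Let $J(v)$ be the Fisher information in one label when the vote has residual variance $v$. Reaching squared error $w$ with limited memory takes $\alpha^*(w)m$ examples, where

$$\alpha^*(w)=\int_0^{\gamma_w}\frac{ds}{J(M(s))},\qquad \gamma_w=\inf\{s:M(s)\le w\}. \tag{1}$$

The rationale has three parts. First, concentration of the classifier outputs forces the posterior law of the vote on a new input to be Gaussian. Second, a sum of score-weighted examples then behaves like a Gaussian observation of the weights. Third, once an example has left memory, it can shift the posterior law of the vote at its own input but cannot change the shape of that law. The information in this shift is exactly what the weighted sum already contains.

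In summary, our contributions are:

1. We show that a Bayesian recursion with $O(m\log m)$ bits attains (1), under two nondegeneracy conditions.
2. We show that no one-pass learner with $o(mD)$ bits does better, where $D$ is the effective dimension of an example.
3. For noiseless labels, we show that (1) is within a logarithmic factor of what unlimited memory requires to reach half the squared error.

Section 2 reviews earlier work and Section 3 gives the algorithm and theorems. Sections 4 and 5 treat examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Related work

Recursions of the kind we use go back to Kinouchi and Caticha (1992), Opper (1998) and Solla and Winther (1998). They derived learning curves for independent inputs and spherical or product priors. The closest work is Manoel et al. (2017), who treat i.i.d. Gaussian inputs and product priors, and study optimality among procedures that pass on only coordinate marginals. Celentano et al. (2020) prove exact lower bounds in a similar model for first order methods. Berthier et al. (2020) analyze message passing with non-separable denoisers on Gaussian inputs. With unlimited memory, optimal errors are given by Barbier et al. (2019) for independent inputs and weights, and by Maillard et al. (2024) for quadratic networks.

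Lower bounds against all memory-limited learners include those of Raz (2016) and Brown et al. (2022). For Gaussian regression to accuracy $\epsilon$ in dimension $d$ with subquadratic memory, Sharan et al. (2019) proved that $\Omega(d\log\log(1/\epsilon))$ examples are needed. OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$ for noiseless measurements. These results concern orders of magnitude. Ours gives the exact constant at each fixed accuracy, but for binary labels, so it does not subsume them.

Gaussian limits of projections are classical (Sudakov, 1978; Reeves, 2017). For dependent features, Gaussian equivalence is usually proved for a specific model (Hu and Lu, 2023) or derived from an assumed central limit theorem (Montanari and Saeed, 2022). Concentrated vectors were used as a data model by Seddik et al. (2020). We borrow the device of weak side information from Montanari (2008), Eldan (2020) and El Alaoui and Montanari (2022). Our use of invariance under small tilts is in the spirit of Aizenman and Contucci (1998).

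## 3. Bayesian Recursive Ensemble with Limited Memory

An input $\mathbf u$ is mapped to the outputs $\mathbf c(\mathbf u)\in\mathbb R^m$ of $m$ fixed weak classifiers. We assume that $\Sigma=E\,\mathbf c\mathbf c^\top$ is invertible and put $x=\Sigma^{-1/2}\mathbf c/\sqrt m$, so that $E\,xx^\top=I/m$. Every weighted vote has the form $z=\langle\lambda,x\rangle$.

The true weights $\lambda$ are drawn from a prior $\Pi$. Inputs are i.i.d. and independent of $\lambda$, and each label $y\in\{\pm1\}$ is drawn from a fixed link $p(\cdot\mid z)$. Limits are taken as $m\to\infty$. The letter $\xi$ denotes fresh standard Gaussian noise of the appropriate dimension, and information is measured in nats.

### 3.1 Formulation

A *learner with $S$ bits* reads each example once and carries only a state in $\{0,1\}^S$ between examples. Its updates and output are arbitrary measurable functions, which may depend on the time, the model and a random seed. Its *squared error* is $E\|\hat\lambda-\lambda\|^2/m$, the mean squared error of its vote on a new input. Its *classification error* is the probability of mislabeling a new input, by any rule based on the final state.

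A *Gaussian observation of strength $s$* is $R_s=s\lambda+\sqrt s\,\xi$. The posterior given $R_s=r$ is

$$\Pi_{r,s}(d\lambda)\propto e^{\langle r,\lambda\rangle-s\|\lambda\|^2/2}\,\Pi(d\lambda),\qquad \iota_s(\lambda,r):=\log\frac{d\Pi_{r,s}}{d\Pi}(\lambda). \tag{2}$$

A sequence of random vectors is *$D$-concentrated* if for each $\epsilon>0$ there is $c>0$ such that, for large $m$, every 1-Lipschitz function of the vector is within $\epsilon$ of its median with probability at least $1-e^{-cD}$.

**Assumption 1 (Regularity Conditions).**

1. "Concentration": $x$ is $D$-concentrated with $D/\log m\to\infty$, and $E\|x\|^4=O(1)$.
2. "Scale": $\|\lambda\|^2\le Km$, and $\|\lambda\|^2/m$ converges in probability to a constant. The law of $z$ given $\lambda$ converges weakly, in probability, to a fixed law $P_z$.
3. "Information stability": for each $s\ge0$, $\iota_s(\lambda,R_s)/m$ converges in probability to a constant $i(s)$.
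4. "Link": $p(1\mid\cdot)$ is continuous Lebesgue-almost everywhere and is not almost everywhere constant.

Conditions 2 and 3 are what we mean by a self-averaging prior. Condition 4 allows the noiseless vote $y=\operatorname{sign}z$.

The function $\iota_s$ is $2\sqrt{Km}$-Lipschitz in $r$ and $Km$-Lipschitz in $s$. Hence Condition 3 holds in $L^1$, and $i(s)=\lim I(\lambda;R_s)/m$. By the I-MMSE relation (Guo et al., 2005), $i$ is concave. We define the *denoising curve* as $M(s)=2i'(s+)$. It is nonincreasing, right-continuous and at most $1/s$. At its continuity points $s>0$, it is the limiting Bayes squared error given $R_s$. We assume $M(0)>0$.

Let $v_*$ be the largest $v$ for which $P_z$ is the convolution of some law with $N(0,v)$. We show below that $v_*\ge M(0)$. For $0\le v\le v_*$, the *scalar model with variance $v$* is

$$z=\omega+\sqrt v\,\xi\sim P_z,\qquad y\sim p(\cdot\mid z),$$

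with $\omega$ independent of $\xi$. This determines the law of $\omega$. Put $p_v(y\mid\omega)=E_\xi\, p(y\mid\omega+\sqrt v\,\xi)$ and $\operatorname{err}(v)=E\min_y p_v(y\mid\omega)$. For $v>0$, put

$$g_v(y,\omega)=\partial_\omega\log p_v(y\mid\omega)=\frac{E[\xi\mid\omega,y]}{\sqrt v},\qquad J(v)=E\,g_v^2 .$$

Then $E[g_v\mid\omega]=0$ and $Eg_v^4\le3/v^2$, and $J$ is continuous. For $v'<v$, the coupling $\omega'=\omega+\sqrt{v-v'}\,\xi'$ gives $g_v=E[g_{v'}(y,\omega')\mid\omega,y]$. It shows that $J$ is nonincreasing and $\operatorname{err}$ is nondecreasing. We set $J(v)=J(v_*)$ for $v>v_*$. This defines (1), possibly as $+\infty$, for $0<w<M(0)$.

### 3.2 A Bayesian Approach

Write $g_v^L$ for $g_v$ clipped to $[-L,L]$, and set it to zero on examples with $\|x\|>2$.

**Algorithm 1 (Bayesian Ensemble with a Gaussian Likelihood).**

*Input:* the stream and a grid $0=\gamma_0<\dots<\gamma_B$.

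*Initialize:* $r=0$ and $\hat\lambda=E\lambda$.

*For* $b=0,\dots,B-1$:

1. Set $v=M(\gamma_b)$ and $r\leftarrow r+(\gamma_{b+1}-\gamma_b)\hat\lambda$.
2. For each of the next $\lceil m(\gamma_{b+1}-\gamma_b)/J(v)\rceil$ examples, set $r\leftarrow r+g_v^L(y,\langle\hat\lambda,x\rangle)\,x$.
3. Let $\hat\lambda$ be the mean of $\Pi_{\tilde r,\tilde\gamma}$, where, with $\gamma=\gamma_{b+1}$,

$$\tilde\gamma=(1/\gamma+t)^{-1},\qquad \tilde r=\tilde\gamma\,(r/\gamma+\sqrt t\,\xi). \tag{3}$$

*Output:* $\hat\lambda$, and the rule that predicts a label maximizing $p_{M(\gamma_B)}(y\mid\langle\hat\lambda,x\rangle)$.

Two points need explanation.

1. As in Bai et al. (2015), the likelihood in (2) is artificial: it is not the likelihood of the labels. Computing its posterior mean may be expensive for some priors.
2. The clipping level $L$ and the noise level $t$ are safeguards. They depend on $b$ and $m$, and the proof lets $L\to\infty$ and $t\to0$ slowly, without explicit rates.

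### 3.3 Supporting Lemmas

A *record* $\mathcal G$ is any collection of random variables. Write

$$\bar\lambda(\mathcal G)=E[\lambda\mid\mathcal G],\qquad V(\mathcal G)=E\big[\|\lambda-\bar\lambda(\mathcal G)\|^2\mid\mathcal G\big]/m .$$

Examples are *fresh* if they are independent of the past given $\lambda$. We use two standard facts. The I-MMSE relation gives

$$\tfrac{ms}2\,EV(\mathcal G,R_s)\le I(\lambda;R_s\mid\mathcal G)\le\tfrac{ms}2\,EV(\mathcal G), \tag{4}$$

and this also holds conditionally on each value of $\mathcal G$. For any laws $P,Q$ and event $A$,

$$P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}. \tag{5}$$

Call $\mathcal G$ *stable* if $\lim_{s\downarrow0}\limsup_m E[V(\mathcal G)-V(\mathcal G,R_s)]=0$.

**Lemma 1.** *If $\mathcal G$ is stable and $I(\lambda;U\mid\mathcal G)=o(m)$, then $E\|\bar\lambda(\mathcal G,U)-\bar\lambda(\mathcal G)\|^2=o(m)$, and $V(\mathcal G,U)-V(\mathcal G)\to0$ in probability.*

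Let $\theta$ be a random $m\times k$ matrix with $k$ fixed, first column $\lambda$, and $\|\theta\|_F^2\le Cm$. A *probe* of $\theta$ is $Y=\tau\theta+\sqrt\tau\,\xi$, where $\tau$ is uniform on $[\tau_0,2\tau_0]$ and is revealed along with $Y$.

**Lemma 2.** *Fix $\tau_0>0$. Let $\mathcal A$ be any record formed before the probe, and let $x$ be independent of $(\theta,\mathcal A,Y)$. Put*

$$\bar\theta=E[\theta\mid\mathcal A,Y],\qquad \mathbf V=E[(\theta-\bar\theta)^\top(\theta-\bar\theta)\mid\mathcal A,Y]/m .$$

*Then the bounded-Lipschitz distance between $N(0,\mathbf V)$ and the law of $(\theta-\bar\theta)^\top x$ given $(\mathcal A,Y,x)$ tends to zero in probability.*

By a diagonal argument, Lemma 2 remains true when $\tau_0\to0$ slowly enough. We then call $Y$ a *weak probe*. It carries at most $\tau_0Cm=o(m)$ nats about $\lambda$.

We use Lemma 2 through the following *scalar limit*. Put $\omega=\langle\bar\lambda(\mathcal A,Y),x\rangle$ and $V=V(\mathcal A,Y)$. Take any weak limit point of $(z,y,\omega,V)$, jointly with finitely many functions of $(\mathcal A,Y,x)$. In the limit:

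- By Lemma 2, $z=\omega+\sqrt V\xi$, with $\xi$ independent of $\omega$, $V$ and those functions.
- By Condition 2, $z\sim P_z$ given $V$ and those functions that do not involve $x$. In particular $V\le v_*$.
- By Condition 4, $y\sim p(\cdot\mid z)$ given all the other variables, because $P_z$ has a density when $v_*>0$.

Thus the limit is the scalar model with variance $V$. If $(\mathcal A,Y)$ adds $o(m)$ nats to a stable record, Lemma 1 lets us compute $\omega$ and $V$ from that record instead.

**Lemma 3.** *Let $\mathcal G$ be stable and determine $\hat\lambda$ and $\hat V\ge w>0$. Suppose that $\|\hat\lambda\|^2\le Cm$, and that $\|\hat\lambda-\bar\lambda(\mathcal G)\|^2/m$ and $\hat V-V(\mathcal G)$ tend to zero in probability. From $n\le Cm$ fresh examples form*

$$h=\eta\hat\lambda+\sum_{j=1}^n g^L_{\hat V}(y_j,\langle\hat\lambda,x_j\rangle)\,x_j,\qquad \eta=\frac nmJ(\hat V). \tag{6}$$

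*Then $h$ can be coupled with a vector $h^*$ whose law given $\lambda$ and the past is $N(\eta\lambda,\eta I)$, so that $\limsup E\|h-h^*\|^2/m\le C'/L^2$. Here $C'$ depends only on $C$ and $w$.*

**Lemma 4.** *Let $\mathcal G$ be stable with $V=V(\mathcal G)\ge w>0$. Let $W$ be a function of $\mathcal G$ and $n=o(m)$ fresh examples that has $o(nD)$ bits. Then*

$$I(\lambda;W\mid\mathcal G)\le\frac n2E[VJ(V)]+o(n).$$

If a record $\mathcal G$ determines a pair $(r,\gamma)$, define its *defect* as $\mathcal E=E\,\mathrm{KL}(P_{\lambda\mid\mathcal G}\|\Pi_{r,\gamma})$.

**Lemma 5.** *Suppose that $\mathcal G$ determines $\eta\ge0$, that $(\mathcal G,W)$ determines $h$, and that $h^*\sim N(\eta\lambda,\eta I)$ given $(\lambda,\mathcal G)$. Passing to the record $(\mathcal G,W)$ and the pair $(r+h,\gamma+\eta)$ increases the defect by at most*

$$I(\lambda;W\mid\mathcal G)-I(\lambda;h^*\mid\mathcal G)+2\sqrt{Km}\,E\|h-h^*\|.$$

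In particular, appending an exact Gaussian observation does not increase the defect.

Call $r$ an *approximate observation of strength $\gamma$* if it can be coupled with $R_\gamma$, for the same $\lambda$, so that $E\|r-R_\gamma\|^2=o(m)$. Call a record *$\gamma$-Gaussian* if it determines such an $r$ and its defect is $o(m)$.

**Lemma 6.**

*(a) If $\mathcal G$ is $\gamma$-Gaussian, then $V(\mathcal G)\ge M(\gamma)-o_P(1)$.*

*(b) Let $r$ be an approximate observation of strength $\gamma$, where $\gamma>0$ is a continuity point of $M$. There is a sequence $t\to0$ in (3) such that the record $\tilde r$ is stable and $V(\tilde r)\to M(\gamma)$ in probability. Moreover, the mean $\hat\lambda$ of $\Pi_{\tilde r,\tilde\gamma}$ satisfies $E\|\hat\lambda-\bar\lambda(\tilde r)\|^2=o(m)$.*

A weak probe alone is $0$-Gaussian by Lemma 5. Lemma 6(a) and the bound $V\le v_*$ therefore give $v_*\ge M(0)$, as promised. This argument does not use the labels or $J$.

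### 3.4 The Learning Curve and Its Optimality

**Theorem 1.** *Suppose that Assumption 1 holds, that $E\|\lambda-E\lambda\|^2/m\to M(0)$, and that $J(M(0))>0$. Let $0<w<M(0)$ and $\alpha>\alpha^*(w)$. With a suitable grid and safeguards, Algorithm 1 uses at most $\alpha m$ examples and $O(m\log m)$ bits. Its squared error is at most $w+o(1)$, and its classification error is at most $\operatorname{err}(w)+o(1)$.*

**Proof.** The integrand in (1) is bounded and monotone. We can therefore choose continuity points $\gamma_1<\dots<\gamma_{B-1}<\gamma_w<\gamma_B$ of $M$ with

$$\sum_{b<B}\frac{\gamma_{b+1}-\gamma_b}{J(M(\gamma_b))}<\alpha .$$

This bounds the number of examples.

We show by induction that $r$ is an approximate observation of strength $\gamma_b$ after $b$ blocks. For $b=0$, the hypothesis on the prior variance makes the empty record stable, with $V\to M(0)$. For $b\ge1$, Lemma 6(b) supplies a stable record with $V\to M(\gamma_b)$. In both cases Lemma 3 applies with $\hat V=M(\gamma_b)>w$. Let $L\to\infty$ slowly. The next increment of $r$ is then within $o(\sqrt m)$, in $L^2$, of a fresh Gaussian observation of strength $\gamma_{b+1}-\gamma_b$. This completes the induction.

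By Lemma 6(b), the final squared error tends to $M(\gamma_B)\le w$. Now add a weak probe and take the scalar limit, including the prediction among the variables. The limiting prediction maximizes $p_{M(\gamma_B)}(\cdot\mid\omega)$ almost surely. Its error is therefore $\operatorname{err}(M(\gamma_B))\le\operatorname{err}(w)$.

Finally, take $L\le m$ and round $\hat\lambda$ and each update of $r$ to multiples of $m^{-2}$. This affects none of the estimates, and the state has $O(m\log m)$ bits. ∎

The two extra hypotheses let learning begin. The first excludes a jump in the Bayes error at $s=0$. The second excludes links, such as even links under a symmetric prior, that give no initial signal. The lower bound needs neither.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $0<w<M(0)$ and $\alpha<\alpha^*(w)$. For every learner with $S=o(mD)$ bits and at most $\alpha m$ examples, the limit inferior of the squared error exceeds $w$, and the classification error is at least $\operatorname{err}(w)-o(1)$.*

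**Proof.** An input can be regenerated from $x$ and a random seed. After fixing the seed, we may assume that the learner is deterministic and sees only $(x,y)$. Projecting its estimate onto the ball of radius $\sqrt{Km}$ makes its loss bounded without increasing it.

*Claim.* Let a $\gamma$-Gaussian record $\mathcal T$ determine the current state, with the unread examples fresh. Suppose that $M(\gamma')>0$ and $aJ(M(\gamma'))<\gamma'-\gamma$. Then $\mathcal T$ extends to a $\gamma'$-Gaussian record $\mathcal T'$ that determines, with probability $1-o(1)$, the state after at least $am$ further examples.

*Construction.* Choose $0<w'<M(\gamma')$ and $\epsilon>0$ with $aJ(w')+2\epsilon<\gamma'-\gamma$. Read $B$ blocks of $n=\lceil am/B\rceil$ examples. The learner ignores any examples beyond the end of its stream.

Before block $b$, append a Gaussian observation whose strength is revealed and uniform on $[\epsilon/B,2\epsilon/B]$. Call the resulting record $\mathcal G_b$. Call the block *active* if $V(\mathcal G_{b'})\ge w'$ for all $b'\le b$.

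For an active block, compute $(h_b,\eta_b)$ from (6) with $\hat\lambda=\bar\lambda(\mathcal G_b)$ and $\hat V=V(\mathcal G_b)$, rounding $h_b$ to multiples of $m^{-2}$. Append the message $W_b$ that consists of $h_b$ and the learner's state at the end of the block. For an inactive block, append nothing and set $h_b=h_b^*=0$ and $\eta_b=0$.

For large $m$, the strengths used sum to less than $\gamma'-\gamma$. Append a last Gaussian observation that brings the sum to exactly $\gamma'-\gamma$. Add all the appended vectors to $r$.

Lemmas 3 and 4 do not use Condition 3. Their other hypotheses survive conditioning on an event determined by $\mathcal G$ whose probability is bounded below. An event of vanishing probability contributes $o(m)$ in Lemma 3, for fixed $L$, and $o(n)$ in Lemma 4. We may therefore apply both lemmas on the event that a block is active.

*The vector $r$.* For fixed $B$, each $\mathcal G_b$ is stable, because averaging over the random strength gives $E[V(\mathcal G_b)-V(\mathcal G_b,R_s)]\le KsB/\epsilon$. By Lemma 3 and a diagonal argument, we can let $B$ and $L$ tend to infinity so slowly that

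$$\sum_b\big(E\|h_b-h_b^*\|^2\big)^{1/2}=o(\sqrt m),\qquad B(S+m\log m)=o(mD). \tag{7}$$

Consider a sum of conditionally centered Gaussian increments whose variances are predictable and have a deterministic total. Such a sum is Gaussian, as its exponential martingale shows. Hence the final $r$ is an approximate observation of strength $\gamma'$.

*The defect.* Let $b$ be uniform on $\{1,\dots,B\}$. The record $(b,\mathcal G_b)$ is stable even though $B\to\infty$. Indeed, with $l=\lceil sB/\epsilon\rceil$, the record $\mathcal G_{b+l}$ contains new Gaussian observations of total strength at least $s$. So $EV(\mathcal G_b,R_s)\ge EV(\mathcal G_{b+l})$ for $b\le B-l$. Telescoping bounds the average of $E[V(\mathcal G_b)-V(\mathcal G_b,R_s)]$ by $2Kl/B$.

By (7), each $W_b$ has $o(nD)$ bits. Lemma 4, applied to $(b,\mathcal G_b)$, gives

$$\sum_bI(\lambda;W_b\mid\mathcal G_b)\le\frac m2\sum_bE[\eta_bV(\mathcal G_b)]+o(m).$$

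On the other hand, (4), stability and $\eta_b=O(1/B)$ give

$$\sum_bI(\lambda;h_b^*\mid\mathcal G_b)\ge\frac m2\sum_bE[\eta_bV(\mathcal G_b,h_b^*)]=\frac m2\sum_bE[\eta_bV(\mathcal G_b)]-o(m).$$

By Lemma 5 and (7), the defect grows by $o(m)$. Thus $\mathcal T'$ is $\gamma'$-Gaussian.

*Inactive blocks.* Let $F$ be the event that some block is inactive. Posterior variance is a supermartingale, so stopping at the first inactive block gives $E[V(\mathcal T')1_F]\le w'P(F)$. Lemma 6(a) gives $E[V(\mathcal T')1_F]\ge M(\gamma')P(F)-o(1)$. Hence $P(F)\to0$, which proves the claim.

*Conclusion.* The integrand in (1) is nonincreasing. Lower Riemann sums give points $0=\gamma_0<\dots<\gamma_N<\gamma_w$ and numbers $a_k>0$ with

$$a_kJ(M(\gamma_k))<\gamma_k-\gamma_{k-1},\qquad \sum_ka_k>\alpha .$$

Apply the claim $N$ times, starting from the empty record. On each failure event reset the state arbitrarily, which changes both errors by $o(1)$. The output is now determined by a $\gamma_N$-Gaussian record. By Lemma 6(a), its squared error is at least $M(\gamma_N)-o(1)$, and $M(\gamma_N)>w$.

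For the classification error, append a weak probe. The record stays $\gamma_N$-Gaussian by Lemma 5. In the scalar limit $V\ge w$, and $\xi$ is independent of $\omega$, $V$ and the prediction. The limiting error is therefore at least $E\operatorname{err}(V)\ge\operatorname{err}(w)$. ∎

Theorem 2 covers SGD with any loss, step size, momentum or averaging, as well as sketched second order methods and replay buffers, whenever the state has $o(mD)$ bits. If an input can be written with $O(D)$ bits, it covers every learner whose memory is a vanishing fraction of $TD$, the order of the bits needed to store the sample.

We next compare the recursion with learners that store everything. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=\phi^2/(\Phi(1-\Phi))$.

**Theorem 3.** *Suppose that Assumption 1 holds and $y=\operatorname{sign}z$. If some learner with unlimited memory has squared error at most $w+o(1)$ after $\alpha m$ examples, where $0<2w<M(0)$, then*

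$$\alpha^*(2w)\le C\alpha\log_2(M(0)/w)$$

*for an absolute constant $C$.*

**Proof.** Let $H_2$ be the binary entropy. In the scalar model,

$$H(v):=I(z;y\mid\omega)=EH_2(\Phi(\omega/\sqrt v)),\qquad vJ(v)=E\psi(\omega/\sqrt v).$$

The ratio $H_2(\Phi(t))/\psi(t)$ is continuous and tends to $1/2$ as $|t|\to\infty$. Thus $H(v)\le C_0vJ(v)$ for an absolute constant $C_0$.

At a continuity point $s>0$ of $M$, the record $R_s$ is stable, and $V(R_s)\to M(s)$ by Lemma 6(a). The argument for (10) in the Appendix shows that one example carries at most $H(M(s))+o(1)$ nats about $\lambda$ given $R_s$. The examples $Z$ are conditionally independent, so $I(\lambda;Z\mid R_s)\le\alpha mH(M(s))+o(m)$. For a fresh observation $R_{s'-s}$, the chain rule and (4) give

$$I(\lambda;R_{s'-s}\mid R_s)\le I(\lambda;Z\mid R_s)+\tfrac m2(s'-s)(w+o(1)).$$

It follows that $\int_s^{s'}(M(u)-w)\,du\le2\alpha H(M(s))$.

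Let $a\ge2w$, and take $s<s'$ in the interval where $a<M\le2a$. The last inequality gives $(s'-s)a/2\le4C_0\alpha aJ(M(s))$. Hence this interval contributes at most $8C_0\alpha$ to (1). Summing over $a=2w,4w,\dots$ below $M(0)$ completes the proof. ∎

## 4. A Specific Example

We first give a criterion for the conditions on the prior. Standard concentration results are taken from Ledoux (2001).

**Proposition 4.** *Suppose that $\|\lambda\|^2\le Km$ and $\lambda/\sqrt m$ is $m$-concentrated. Then every sequence of dimensions has a subsequence along which Conditions 2 and 3 hold and $E\|\lambda-E\lambda\|^2/m\to M(0)$.*

**Proof.** The norm $\|\lambda\|/\sqrt m$ is a Lipschitz function of $\lambda/\sqrt m$. So is $E[f(z)\mid\lambda]$ for Lipschitz $f$, because $Exx^\top=I/m$. Further,

$$\iota_s(\lambda,s\lambda+\sqrt s\,\xi)=-\log\int e^{\sqrt s\langle\xi,\lambda'-\lambda\rangle-s\|\lambda'-\lambda\|^2/2}\,\Pi(d\lambda')$$

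is $O(\sqrt m)$-Lipschitz in $\xi$, and its mean over $\xi$ is $O(\sqrt m)$-Lipschitz in $\lambda$. The quantities in Conditions 2 and 3 therefore concentrate around their means. The means converge along a subsequence, since $Ez^2\le K$ and $I(\lambda;R_s)/m$ is $K/2$-Lipschitz in $s$.

Let $V_0=E\|\lambda-E\lambda\|^2/m$. For any fixed $\hat\lambda$ in the ball of radius $\sqrt{Km}$, concentration gives $P(\|\lambda-\hat\lambda\|^2/m<V_0-\epsilon)\le e^{-cm}$. Apply (5) to the joint law of $(\lambda,R_s)$ and the product of its marginals, whose divergence is at most $Kms/2$. This yields $EV(R_s)\ge V_0-\epsilon-O_\epsilon(s)-o(1)$. Together with (4), it gives $V_0\to M(0)$. ∎

Now consider perceptrons $c_i=\operatorname{sign}\langle\mathbf a_i,\mathbf u\rangle$ that share a standard Gaussian input. Suppose the unit vectors $\mathbf a_i$ are the rows of a matrix $A$ with $\|A\|_{\rm op}=O(1)$, and $|\langle\mathbf a_i,\mathbf a_j\rangle|\le m^{-c}$ for $i\ne j$ and some $c>0$. Random directions in dimension proportional to $m$ satisfy both requirements with high probability.

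The matrix $\Sigma$ has entries $\frac2\pi\arcsin\langle\mathbf a_i,\mathbf a_j\rangle$. It is a convex combination of the odd entrywise powers of $AA^\top$. Each power is positive semidefinite with norm at most $\|A\|_{\rm op}^2$, and any fixed power above $1/c$ is $I+o(1)$ in operator norm. Thus $\Sigma$ and $\Sigma^{-1}$ are bounded, and so is $\|x\|$.

To check concentration, let $\tilde c_i$ be $\langle\mathbf a_i,\mathbf u\rangle/\epsilon$ clipped to $[-1,1]$. Let $\chi$ be a $1/\epsilon$-Lipschitz function between the indicators of $[-\epsilon,\epsilon]$ and $[-2\epsilon,2\epsilon]$. Then

$$\|\mathbf c-\tilde{\mathbf c}\|\le\|\chi(A\mathbf u)\|,\qquad E\|\chi(A\mathbf u)\|\le\sqrt{2\epsilon m}.$$

Both $\tilde{\mathbf c}$ and $\chi(A\mathbf u)$ are $O(1/\epsilon)$-Lipschitz in $\mathbf u$. Gaussian concentration gives Condition 1 with $D=m$.

The vote $z=\sum_i\beta_ic_i/\sqrt m$ corresponds to $\lambda=\Sigma^{1/2}\beta$. If the $\beta_i$ are independent and uniformly bounded, for instance nonnegative, concentration in Hamming distance shows that Proposition 4 applies. The coordinates of $\lambda$ are dependent even in this case.

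Proposition 4 also applies to standard Gaussian $\beta$ conditioned on $\|\beta\|^2\le2m$. The conditioning changes the mutual information by $o(m)$. If the spectral law of $\Sigma$ tends to $\mu$, then $P_z=N(0,1)$, and for noiseless labels

$$M(s)=\int\frac{t\,\mu(dt)}{1+st},\qquad J(v)=\frac1vE\,\psi\Big(\xi\sqrt{\tfrac{1-v}v}\Big),\qquad \operatorname{err}(w)=\frac{\arcsin\sqrt w}\pi .$$

With these functions, (1) is the exact learning curve for $o(m^2)$ bits of memory.

For independent classifiers and weights $\pm1$, (1) is the classical online curve. It reaches zero error at $T\approx4.4m$, whereas unlimited memory needs only $T\approx1.249m$. These numerical values are reported by Manoel et al. (2017) and Barbier et al. (2019), respectively.

## 5. An Additional Model: Wide Quadratic Networks

Because the prior need not factorize, the members of the ensemble may themselves be unknown. Let $\mathbf u\sim N(0,I_D)$ and

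$$z=\frac1{D\sqrt k}\sum_{l=1}^k\big(\langle\mathbf a_l,\mathbf u\rangle^2-\|\mathbf a_l\|^2\big),\qquad k/D\to\kappa\in(0,\infty).$$

The unknown $\mathbf a_l$ are the rows of a standard Gaussian matrix $A$, conditioned on the event $\|A\|_{\rm op}\le2(\sqrt D+\sqrt k)$, which has probability $1-o(1)$. In the space of symmetric matrices, of dimension $m=D(D+1)/2$, this is our model with

$$x=\frac{\mathbf u\mathbf u^\top-I}{\sqrt{2m}},\qquad \lambda=\frac{\sqrt{2m}}{D\sqrt k}A^\top A .$$

The map $\mathbf u\mapsto x$ is $O(D^{-1/2})$-Lipschitz on the ball of radius $2\sqrt D$, which has probability at least $1-e^{-cD}$. Also $E\|x\|^4=O(1)$. Condition 1 therefore holds with this $D$, which is of order $\sqrt m$.

The map $A\mapsto\lambda/\sqrt m$ is bounded and $O(1/D)$-Lipschitz on the convex set to which $A$ is restricted. A Gaussian measure restricted to a convex set retains Gaussian concentration, so Proposition 4 applies. The central limit theorem for quadratic forms gives $P_z=N(0,2+2\kappa)$.

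The denoising curve is known (Pourkamali et al., 2024; Maillard et al., 2024). Suppose $A^\top A/k$ is observed in Gaussian Wigner noise whose semicircle law has variance $t$, and let $\mu_t$ be the limiting spectral density of the observation. The Bayes squared Frobenius error, divided by $D$, tends to $t-\frac{4\pi^2}3t^2\int\mu_t^3$. In our normalization,

$$M(s)=\frac1s\Big(1-\frac{4\pi^2t}3\int\mu_t(a)^3\,da\Big),\qquad t=\frac1{2\kappa s}.$$

For labels $y=\operatorname{sign}z$, Theorems 1 and 2 show that the sample threshold for squared error $w$ is $\alpha^*(w)D^2/2$. It is attained with $O(D^2\log D)$ bits and cannot be improved with $o(D^3)$ bits.

## 6. Conclusion

Under concentration and self-averaging assumptions, one-pass learning of an ensemble with limited memory reduces to Gaussian denoising. The signal-to-noise ratio grows at rate at most $J(M(s))$ per $m$ examples, and under two nondegeneracy conditions a Bayesian recursion achieves that rate. The results are asymptotic and assume binary labels, a known model and fixed weights. Convergence rates, several passes and drifting weights are not treated here.

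## Appendix: Proofs of the Lemmas

### A.1 Proof of Lemma 1

For fresh $R_s$, we have $I(\lambda;R_s\mid\mathcal G)\le I(\lambda;U\mid\mathcal G)+I(\lambda;R_s\mid\mathcal G,U)$. By (4),

$$EV(\mathcal G,U)\ge EV(\mathcal G,R_s)-\frac{2I(\lambda;U\mid\mathcal G)}{ms}.$$

Let $m\to\infty$ and then $s\to0$. This gives

$$E\|\bar\lambda(\mathcal G,U)-\bar\lambda(\mathcal G)\|^2/m=E[V(\mathcal G)-V(\mathcal G,U)]\to0.$$

The second assertion follows from $mV=E[\|\lambda\|^2\mid\cdot\,]-\|\bar\lambda\|^2$ and Condition 2. ∎

### A.2 Proof of Lemma 2

We first show that, for symmetric matrices $A$ independent of $x$ with $E\|A\|_F^2=O(m)$,

$$E\,|x^\top Ax-\operatorname{tr}A/m|\to0. \tag{8}$$

The eigenvalues of absolute value above $\ell$ contribute at most $2E\|A\|_F^2/(\ell m)$. The remainder is a difference of two positive semidefinite matrices of norm at most $\ell$. For each of them, the square root of the quadratic form is $\sqrt\ell$-Lipschitz in $x$. By Condition 1, including its moment bound, the form concentrates around its mean in $L^1$. Letting $\ell\to\infty$ proves (8).

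Let $\mu_Y$ be the posterior of $\theta$ given $(\mathcal A,Y)$, and let $C(Y)$ be its $km\times km$ covariance matrix. We also write $\bar\theta(Y)$ and $\mathbf V(Y)$. For a Gaussian observation of strength $\tau$, one has $\frac d{d\tau}E\operatorname{tr}C=-E\operatorname{tr}C^2$ (Eldan, 2020; El Alaoui and Montanari, 2022). Averaging over $\tau$ gives

$$E\|C(Y)\|_F^2\le E\|\theta\|_F^2/\tau_0=O(m). \tag{9}$$

For $t\in\mathbb R^k$, let $\Lambda(t)$ be the logarithmic moment generating function of $(\theta-\bar\theta(Y))^\top x$ under $\mu_Y$. Tilting $\mu_Y$ by $e^{x^\top\theta t}$ gives exactly $\mu_{Y_t}$, where $Y_t=Y+xt^\top$. We show that the Hessian of $\Lambda$ is asymptotically constant.

*Step 1.* The law of $(\mathcal A,\tau,x,Y_t)$ has divergence at most $|t|^2/(2\tau_0)$ from the law of $(\mathcal A,\tau,x,Y)$. By (5), tightness and convergence in probability transfer from $Y$ to $Y_t$. Applying (8) and (9) to the symmetrized blocks of $C(Y)$, and then transferring, gives

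$$\nabla^2\Lambda(t)-\mathbf V(Y_t)\to0\quad\text{in probability}.$$

The vector $\bar\theta(Y)^\top x$ is bounded in $L^2$, so $\nabla\Lambda(t)=(\bar\theta(Y_t)-\bar\theta(Y))^\top x$ is tight. The quantities $\Lambda(t)$ and $\mathrm{KL}(\mu_{Y_t}\|\mu_Y)$ are nonnegative and sum to $t\cdot\nabla\Lambda(t)$. Both are therefore tight.

*Step 2.* Let $\theta,\theta'$ be independent draws from $\mu_Y$. By (9), $\theta^\top\theta'/m=\bar\theta^\top\bar\theta/m+o_P(1)$. Also $\tau^2\theta^\top\theta/m=Y^\top Y/m-\tau I+o_P(1)$. Hence the bounded matrix

$$(\theta-\theta')^\top(\theta-\theta')/(2m)$$

is within $o_P(1)$ of its conditional mean $\mathbf V(Y)$. Since $\mathrm{KL}(\mu_{Y_t}\|\mu_Y)$ is tight, (5) shows that this matrix is also close to $\mathbf V(Y)$ for draws from $\mu_{Y_t}$. Its mean under those draws is $\mathbf V(Y_t)$. Thus $\mathbf V(Y_t)-\mathbf V(Y)\to0$ in probability.

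*Step 3.* We now have $\nabla^2\Lambda(t)-\mathbf V(Y)\to0$ in probability for each $t$. Since $\Lambda$ is nonnegative and tight at every point, its third derivatives are bounded in probability on compact sets. The convergence is therefore locally uniform. Integrating from $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$ gives $\Lambda(t)-t^\top\mathbf Vt/2\to0$ in probability. The matrix $\mathbf V$ is bounded, so the continuity theorem for moment generating functions completes the proof. ∎

### A.3 Proof of Lemma 3

*Step 1: the noise.* Condition on $\lambda$ and the past. Write $G_j$ for the clipped scores, and put $\sigma^2=EG_j^2$ and $\zeta_j=G_jx_j-E[G_jx_j]$. Let $\zeta_j^*\sim N(0,\sigma^2I/m)$ be independent. We show that the Wasserstein-2 distance between $\sum\zeta_j$ and $\sum\zeta_j^*$ is $o(\sqrt m)$, uniformly in the conditioning.

The vectors $\zeta_j$ are bounded, and $\|E[Gx]\|^2\le L^2/m$ because $Exx^\top=I/m$. The matrix $E[(G^2-\sigma^2)xx^\top]$ has operator norm $O(1/m)$. By (8), applied to matrices of operator norm one, its nuclear norm is $o(1)$. Therefore

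$$\|E\zeta^{\otimes2}-E\zeta^{*\otimes2}\|_F^2=o(1/m).$$

Let primes denote independent copies. We have $E\langle x,x'\rangle^2=1/m$, and Condition 1 gives

$$P(|\langle x,x'\rangle|>\epsilon,\ \|x'\|\le2)\le e^{-cD}=o(1/m).$$

It follows that $E|\langle\zeta,\zeta'\rangle|^3=o(1/m)$. Since $\|E\zeta^{\otimes k}\|_F^2=E\langle\zeta,\zeta'\rangle^k$, for each fixed $\epsilon>0$ we get

$$\Xi:=\sum_{k\ge1}\frac{\|E\zeta^{\otimes k}-E\zeta^{*\otimes k}\|_F^2}{\epsilon^kk!}=o(1/m).$$

Here the Gaussian terms with $k\ge3$ sum to $O(m^{-2})$, because $Ee^{\langle\zeta^*,\zeta^{*\prime}\rangle/\epsilon}=(1-\sigma^4/(\epsilon m)^2)^{-m/2}$.

Consider the densities of $\zeta+\sqrt\epsilon\,\xi$ and $\zeta^*+\sqrt\epsilon\,\xi$ relative to $N(0,\epsilon I)$. Their squared $L^2$ distance is $\Xi$. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(a+\sqrt\epsilon\,\xi)\le\epsilon$ by the Gaussian Poincaré inequality. By Cauchy–Schwarz, for every $a$,

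$$|Ef(a+\zeta+\sqrt\epsilon\,\xi)-Ef(a+\zeta^*+\sqrt\epsilon\,\xi)|\le\sqrt{\epsilon\,\Xi}=o(m^{-1/2}).$$

Replace the $n$ summands one at a time, and then remove the smoothing. The Wasserstein-1 distance between the sums is at most $o(\sqrt m)+2\sqrt{\epsilon m}$. Let $\epsilon\to0$. The norms of both sums have fourth moments $O(m^2)$, which gives the Wasserstein-2 bound.

*Step 2: the mean and variance.* Define

$$d=m\,E[Gx\mid\lambda,\mathcal G]-J(\hat V)(\lambda-\hat\lambda).$$

Then $E[h\mid\lambda,\mathcal G]=\eta\lambda+(n/m)d$, and $\|d\|^2=O(m)$ for fixed $L$. With $q=\langle d,x\rangle$,

$$Eq^2=\frac{E\|d\|^2}m=E[Gq]-E\Big[J(\hat V)\frac{\langle d,\lambda-\hat\lambda\rangle}m\Big].$$

Let $U$ be $\sigma^2$ rounded to a multiple of $1/m$. Apply Lemma 2 with $\mathcal A=(\mathcal G,U)$ and a weak probe of the two-column matrix $\theta=(\lambda,d)$. These add $o(m)$ nats to $\mathcal G$, so Lemma 1 applies. Take a scalar limit along which $Eq^2\to\Delta$, jointly with $q$, its conditional mean $\bar q$, and $(\mathbf V,U)$.

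In the limit, $(z,q)$ is conditionally Gaussian with mean $(\omega,\bar q)$ and covariance $\mathbf V$, and $G$ is the clipped version of $g=g_V(y,\omega)$. Gaussian regression gives

$$E[q\mid y,\omega,\bar q,\mathbf V,U]=\bar q+V_{12}\,g.$$

Since $g$ is conditionally centered, $E[gq]=E[V_{12}g^2]=E[V_{12}J(V)]$. By Lemma 1, this is also the limit of $E[J(\hat V)\langle d,\lambda-\hat\lambda\rangle/m]$. The products $Gq$ are uniformly integrable. Hence

$$\Delta=E[(G-g)q]\le\sqrt\Delta\,\|G-g\|_2,$$

and so $\Delta\le\|G-g\|_2^2\le Eg^4/L^2\le3/(wL)^2$.

In the same limit, $U=E[G^2\mid\mathbf V,U]$ and $J(V)=E[g^2\mid\mathbf V,U]$. Thus $\limsup E(\sigma-J(\hat V)^{1/2})^2\le3/(wL)^2$. Combining both bounds with the coupling of Step 1, chosen with fresh randomness, proves the lemma. ∎

### A.4 Proof of Lemma 4

Write $Z_j=(x_j,y_j)$, and let $j$ be uniform on $\{1,\dots,n\}$. Put

$$\mathcal G_0=(\mathcal G,j,Z_{<j}),\qquad \mathcal G_1=(\mathcal G_0,W),\qquad \mathcal G_2=(\mathcal G,j,Z_{\ne j}).$$

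Since $W$ is a function of $\mathcal G$ and the block, the chain rule gives

$$\frac1nI(\lambda;W\mid\mathcal G)=I_0-I_1,\qquad I_l=I(\lambda;Z_j\mid\mathcal G_l).$$

In particular $I_1\le I_0\le\log2$. The whole block carries at most $n\log2=o(m)$ nats about $\lambda$. Write $(x,y)=Z_j$ and $\omega=\langle\bar\lambda(\mathcal G),x\rangle$.

*Step 1: the posterior at a discarded input is Gaussian.* Let $Y$ be a probe of $\lambda$ with $\tau_0$ fixed. Draw $\lambda'$ from the posterior given $(\mathcal G_1,Y)$, using fresh randomness. For a fixed vector $a$, let $\delta(a,Y)$ be the bounded-Lipschitz distance between $N(0,V(\mathcal G_1,Y))$ and the conditional law of $\langle\lambda'-\bar\lambda(\mathcal G_1,Y),a\rangle$. Put $F(a)=E[\delta(a,Y)\mid\mathcal G_1]$.

The posterior mean does at least as well as the estimator $Y/\tau$, so

$$E\big[\langle\lambda'-\bar\lambda(\mathcal G_1,Y),a\rangle^2\mid\mathcal G_1\big]\le\|a\|^2/\tau_0 .$$

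Thus $F$ is $\tau_0^{-1/2}$-Lipschitz. By Lemma 2, its median at an independent input tends to zero in probability. By Condition 1, the event that this median is at most $\epsilon$ while $F$ exceeds $2\epsilon$ has probability at most $e^{-cD}$ at an independent input.

The actual input is not independent of $\mathcal G_1$, but

$$I(x;\mathcal G_1)=\frac1n\sum_jI(x_j;W\mid\mathcal G,Z_{<j})\le\frac{H(W)}n=o(D).$$

This is the only use of the memory bound. By (5), $EF(x)\to0$.

The quantity $EF(x)$ is the mean of $\delta(x,Y)$ under the law that makes $x$ and $Y$ independent given $\mathcal G_1$. The true law has divergence $I(x;Y\mid\mathcal G_1)\le I_1\le\log2$ from that law. By (5) again, $\delta(x,Y)\to0$ in probability.

Now let $\tau_0\to0$ so slowly that this still holds and $Y$ is a weak probe for $\mathcal G_2$. Put $z'=\langle\lambda',x\rangle$ and $\omega'=\langle\bar\lambda(\mathcal G_1,Y),x\rangle$. By Lemma 1, the law of $z'-\omega'$ given $(\mathcal G_1,Y,x,y)$ approaches $N(0,V)$.

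*Step 2: the limit.* For each possible value of the label $y$, the center $\omega'$ is a function of $(\mathcal G_2,Y,x)$. The input $x$ is independent of $(\lambda,\mathcal G_2,Y)$. Take a scalar limit for $\mathcal A=\mathcal G_2$, jointly with these two functions and $z'$, allowing the values $\pm\infty$.

Let $\Theta=(y,\omega,V,\omega')$. In the limit, the law of $z$ given $\Theta$ is

$$\nu(dz)\propto p(y\mid z)\,N(\omega,V)(dz),$$

and its mean is $\omega+Vg$, where $g=g_V(y,\omega)$.

We have $I_0\le H(y\mid\omega,V)-H(y\mid z)$. The first entropy is upper semicontinuous under weak convergence, and the second converges by Condition 4. Therefore

$$\limsup I_0\le E\,\mathrm{KL}(\nu\,\|\,N(\omega,V)). \tag{10}$$

Since $Y$ depends only on $\lambda$ and independent noise, the chain rule and data processing give

$$I_1\ge I(\lambda;Z_j\mid\mathcal G_1,Y)\ge\mathrm{KL}\big(\operatorname{law}(z,\Theta)\,\|\,\operatorname{law}(z',\Theta)\big).$$

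Divergence is lower semicontinuous and $I_1\le\log2$. So $\omega'$ is finite in the limit, since otherwise $z'$ would be infinite where $z$ is finite. By Step 1,

$$\liminf I_1\ge E\,\mathrm{KL}(\nu\,\|\,N(\omega',V)).$$

Finally,

$$\mathrm{KL}(\nu\|N(\omega,V))-\mathrm{KL}(\nu\|N(\omega',V))=\frac{(Vg)^2-(\omega+Vg-\omega')^2}{2V}\le\frac{Vg^2}2 .$$

The right side has expectation $E[VJ(V)]/2$. The argument applies along every subsequence, and $vJ(v)$ is continuous and bounded on $[w,K]$. This proves the lemma. ∎

### A.5 Proof of Lemma 5

The defect equals $I(\lambda;\mathcal G)-E\iota_\gamma(\lambda,r)$. Its increment is therefore

$$I(\lambda;W\mid\mathcal G)-E\big[\iota_{\gamma+\eta}(\lambda,r+h)-\iota_\gamma(\lambda,r)\big].$$

Replacing $h$ by $h^*$ changes the expectation by at most $2\sqrt{Km}\,E\|h-h^*\|$. After the replacement, the bracket is the logarithm of the ratio between the density of $h^*$ given $(\lambda,\mathcal G)$ and its mixture density under $\Pi_{r,\gamma}$. Its expectation is $I(\lambda;h^*\mid\mathcal G)$ plus a nonnegative divergence. ∎

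### A.6 Proof of Lemma 6

(a) By Condition 3 and the Lipschitz bound on $\iota$, we have $\iota_\gamma(\lambda,r)/m\to i(\gamma)$ and $\iota_{\gamma+s}(\lambda,r+R_s)/m\to i(\gamma+s)$ in $L^1$. Conditionally on $\mathcal G$, the information in $R_s$ is the expected increase of the divergence of the posterior from $\Pi$. By (4) and the nonnegativity of divergence,

$$\frac{ms}2V(\mathcal G)\ge E\big[\iota_{\gamma+s}(\lambda,r+R_s)-\iota_\gamma(\lambda,r)\mid\mathcal G\big]-\mathrm{KL}(P_{\lambda\mid\mathcal G}\|\Pi_{r,\gamma}).$$

Thus $V(\mathcal G)\ge2(i(\gamma+s)-i(\gamma))/s-o_P(1)$. Let $s\downarrow0$.

(b) Let $f_t$ be the density of $r/\gamma+\sqrt t\,\xi$, and let $f_t^\lambda$ be its conditional density given $\lambda$. Starred densities refer to $R_\gamma$ in place of $r$. Put

$$K_1(t)=E\,\mathrm{KL}(f_t^\lambda\|f_t),\qquad K_2(t)=E\,\mathrm{KL}(f_t^\lambda\|f_t^{*\lambda}),\qquad K_3(t)=\mathrm{KL}(f_t\|f_t^*).$$

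For fixed $t>0$, convexity gives $K_3\le K_2\le E\|r-R_\gamma\|^2/(2\gamma^2t)=o(m)$. The defect of the record $\tilde r$ with the pair $(\tilde r,\tilde\gamma)$ is $K_2-K_3$. Hence $K_1=m\,i(\tilde\gamma)+o(m)$.

Direct differentiation gives

$$\tilde\gamma(\lambda-\hat\lambda)=\nabla\log\frac{f_t^{*\lambda}}{f_t^*}=\nabla\log\frac{f_t^\lambda}{f_t}-\nabla\log\frac{f_t^\lambda}{f_t^{*\lambda}}+\nabla\log\frac{f_t}{f_t^*}.$$

By de Bruijn's identity for relative entropy (Verdú, 2010), the three terms on the right have mean squared norms $-2K_1'$, $-2K_2'$ and $-2K_3'$. Integrate over $t\in[\epsilon,2\epsilon]$ and use the triangle inequality in $L^2$. Since $|d\tilde\gamma|=\tilde\gamma^2dt$,

$$\int_\epsilon^{2\epsilon}\tilde\gamma^2\,\frac{E\|\lambda-\hat\lambda\|^2}m\,dt=\int_\epsilon^{2\epsilon}\tilde\gamma^2M(\tilde\gamma)\,dt+o(1).$$

Let $\epsilon\to0$ slowly. By continuity of $M$ at $\gamma$, some $t\in[\epsilon,2\epsilon]$ has $E\|\lambda-\hat\lambda\|^2/m\le M(\gamma)+o(1)$.

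For this sequence $t$ we have $\tilde\gamma\to\gamma$ and $K_2=o(m)$, so the record $\tilde r$ is $\gamma$-Gaussian. By Lemma 5, $(\tilde r,R_s)$ is $(\gamma+s)$-Gaussian. Part (a) gives

$$V(\tilde r)\ge M(\gamma)-o_P(1),\qquad V(\tilde r,R_s)\ge M(\gamma+s)-o_P(1).$$

All three assertions now follow from $E\|\lambda-\hat\lambda\|^2=mEV(\tilde r)+E\|\hat\lambda-\bar\lambda(\tilde r)\|^2$. ∎
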